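# Second-Order Cone Programs with a Trust Region in $O(m^3(\log\log(m/\epsilon))^2)$ Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region subproblem can be solved to accuracy $\epsilon$ with a number of linear systems that grows like $\log\log(1/\epsilon)$. With several constraints, interior-point methods guarantee only $\log(1/\epsilon)$. We consider second-order cone programs with $m$ constraints, one of them the unit ball, and data of norm at most one. We show that, in exact arithmetic, $O(m^3(\log\log(m/\epsilon))^2)$ factorizations suffice to find an $\epsilon$-feasible, $\epsilon$-optimal point or to detect infeasibility. The bound is global and independent of the dimension. It requires no constraint qualification, strict complementarity or nondegeneracy, and it covers convex quadratic minimization over an intersection of ellipsoids. The algorithm also solves auxiliary problems whose cost is independent of the dimension but not polynomial in $m$. As a consequence, exact feasibility of $m$ second-order cone constraints with integer data is fixed-parameter tractable in $m$ in the unit-cost arithmetic model.

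**Key words:** trust region subproblems, second-order cone programming, degeneracy, subspace methods, fixed-parameter tractability.

**AMS Subject Classification:** Primary: 90C25, 90C60; Secondary: 90C20, 65K05.

## 1 Introduction

The trust region subproblem, (TRS), asks for the minimum of a quadratic function on a ball. Rendl and Wolkowicz [17] solve its dual by adjusting one entry of a bordered matrix. They report about five iterations, whatever the dimension, even in the degenerate "hard case". They also point out why general multiparameter methods were unsuitable: those methods converge quickly only near the solution. This raises the question of whether fast global convergence, independent of dimension and degeneracy, is special to problems with one constraint. We show that for convex problems it is not.

Let $v_i(x)=M_ix-b_i$, where $M_i$ is $n_i\times n$. We study

$$
(P)\qquad \mu^*:=\min\ a_0^Tx\quad\text{subject to}\quad f_i(x):=\|v_i(x)\|+a_i^Tx+d_i\le 0,\quad i=1,\dots,m,
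$$

with $\mu^*=+\infty$ if there is no feasible point. A system of linear equations counts as a single constraint.

**Assumption:**
$$
f_1(x)=\|x\|-1\ \ (M_1=I,\ b_1=a_1=0),\qquad \|M_i\|,\ \|b_i\|,\ \|a_i\|,\ |d_i|\le 1\ \text{ for all } i. \tag{1.1}
$$

Any problem with a trust region constraint can be scaled to this form. For $0<\epsilon\le1$, we call $x$ an *$\epsilon$-solution* if

$$
a_0^Tx\le\mu^*+\epsilon\quad\text{and}\quad f_i(x)\le\epsilon\ \text{ for all } i. \tag{1.2}
$$

Put $A_i=M_i^TM_i$ and $A(y)=\sum_i y_iA_i$. For $y>0$ this matrix is positive definite, and its $LDL^T$ factorization is our main unit of work. Throughout,

$$
L=\lceil\log_2(8m/\epsilon)\rceil,\qquad \Gamma=2^L,\qquad \ell=\log_2L .
$$

Arithmetic is exact, and each of $+,-,\times,/$ and comparison counts as one operation. Constants in $O(\cdot)$ are absolute. The letter $\chi$ denotes a computable function, not necessarily the same at each occurrence.

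### 1.1 Background

The standard factorization method for (TRS) is due to Moré and Sorensen [13]. Ye [24] combined bisection on a geometric scale with Newton's method and obtained a bound proportional to $\log\log(1/\epsilon)$. Both methods rely on the dual having a single variable.

For (P), interior-point methods use $O(\sqrt m\log(1/\epsilon))$ Newton systems from a well centered start [15]. Better barriers and faster linear algebra have improved the dependence on the dimensions for linear and semidefinite programs [11, 9, 19], but the number of iterations remains proportional to the number of correct digits. Superlinear convergence is known for stabilized SQP methods [23] and for subspace methods in eigenvalue optimization [10]. Those results are local and need regularity assumptions.

Algebraic methods handle a fixed number of quadratic constraints, even nonconvex ones; see Barvinok [2], Grigoriev and Pasechnik [8], and Bienstock [4]. Their cost is of the form $n^{O(m)}$, as is that of Porkolab and Khachiyan [16] for semidefinite programs with $m$ constraints. For linear programs, Megiddo [12] removed the number of variables from the exponent. We know of no earlier result that removes the number of cones from the exponent for (P), and of no earlier global, dimension-free bound for (P) that is polynomial in $\log\log(1/\epsilon)$.

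Several of our ingredients have precedents.

- The formula $\|v\|=\inf_{t>0}(\|v\|^2/t+t)/2$ underlies iteratively reweighted least squares.
- Holding multipliers still in degenerate directions is the idea of stabilized SQP [23].
- Charging slow phases to a bounded number of scales recalls Vavasis and Ye [21].
- Our cuts are of the kind used in Chubanov's rescaling method [6].
- Our trial points are tropical medians in the sense of Comăneci and Joswig [7]. Chen, Li and Yannakakis [5] use balanced points in a similar way to find fixed points of contractions.

### 1.2 Outline

Our main result is the following.

**Theorem 1.1** *Suppose that (1.1) holds and $0<\epsilon\le 1$. There is a deterministic algorithm that either returns an $\epsilon$-solution of (P) or correctly declares (P) infeasible. It reads the data only through $A_i$, $M_i^Tb_i$, $\|b_i\|^2$, $a_i$ and $d_i$. In exact arithmetic it uses:*

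1. *$O(m^3\ell^2)$ factorizations of matrices $A(y)$ with $y>0$;*
2. *$m^{O(1)}\ell^2$ solves with these factorizations, products with the $A_i$, and vector operations of cost $O(n)$;*
3. *at most $\chi(m)\,\ell^{\chi(m)}$ further operations, regardless of $n$.*

In this model, an accuracy high enough to settle feasibility exactly is therefore cheap. Let $\bar n=n+m+\sum_i n_i$.

**Theorem 1.2** *Let the data of $f_1,\dots,f_m$ be integers of at most $\tau$ bits; (1.1) is not assumed. Whether the system $f_i(x)\le0$, $i=1,\dots,m$, has a real solution can be decided with*

$$
m^{O(1)}\,\bar n^3\log^2(\bar n\tau)+\chi(m)\big(\log(\bar n\tau)\big)^{\chi(m)}
$$

*unit-cost arithmetic operations. In particular, $\chi(m)\,\bar n^4\tau$ operations suffice.*

Section 2 replaces (P) by a saddle point problem with $2m$ positive scale variables. Section 3 treats the case where each scale is known to within a factor $O(m^2)$, and shows that $O(m\ell)$ factorizations then suffice, however degenerate the problem is. Section 4 finds the scales in $O(m^2\ell)$ trials and proves the two theorems. Section 5 discusses their limits.

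## 2 Duality and Scale Variables

### 2.1 A Family of Saddle Point Problems

For $t>0$ define

$$
\phi_i(x,t)=\frac{\|v_i(x)\|^2}{2t_i}+\frac{t_i}{2}+a_i^Tx+d_i\ \ge\ f_i(x),
\qquad
\mathcal L(x,t,\lambda)=a_0^Tx+\sum_{i=1}^m\lambda_i\phi_i(x,t).
$$

We call $s=(t,\lambda)\in\mathbb R^{2m}$ the vector of *scales*. It ranges over the *outer box*

$$
\bar{\mathcal B}=[\Gamma^{-2},2]^m\times[\Gamma^{-1},\Gamma]^m .
$$

For each box $\mathcal B=\mathcal T\times\Lambda\subseteq\bar{\mathcal B}$ we consider

$$
(P_{\mathcal B})\qquad \mu_{\mathcal B}=\min_{x\in\mathbb R^n,\ t\in\mathcal T}F(x,t),\qquad F(x,t)=\max_{\lambda\in\Lambda}\mathcal L(x,t,\lambda).
$$

The function $\mathcal L$ is convex in $(x,t)$ and affine in $\lambda$. For $s\in\bar{\mathcal B}$, (1.1) gives

$$
\mathcal L(x,t,\lambda)\ge\frac{\|x\|^2}{4\Gamma}-(1+m\Gamma)(1+\|x\|),\qquad \mathcal L(0,t,\lambda)\le m\Gamma(\Gamma^2+2). \tag{2.1}
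$$

Hence a saddle point $(x^*,t^*,\lambda^*)$ exists, and we fix one. For the outer box we write $\bar F$, $\bar\mu$ and $(\bar x,\bar t,\bar\lambda)$, with $\bar s=(\bar t,\bar\lambda)$. Since $m\le\Gamma$, (2.1) also shows that $|\mu_{\mathcal B}|\le\Gamma^{O(1)}$, and that $\|x\|\le\Gamma^{O(1)}$ whenever $F(x,t)\le\Gamma^{O(1)}$. The latter holds at all our iterates.

To a point $(x,t)$ we attach the block vector $w$ with blocks $w_i=v_i(x)/t_i$. Likewise $w^*$ is attached to $(x^*,t^*)$. Then

$$
\nabla_x\mathcal L=D(w,\lambda):=a_0+\sum_i\lambda_i(M_i^Tw_i+a_i),\qquad
\frac{\partial\mathcal L}{\partial t_i}=\frac{\lambda_i}{2}\,(1-\|w_i\|^2).
$$

Near-optimal points need not be close to $(x^*,t^*)$, but their vectors $w$ are close to $w^*$.

**Lemma 2.1** *For $x\in\mathbb R^n$ and $t\in\mathcal T$,*

$$
F(x,t)-\mu_{\mathcal B}=\big[F(x,t)-\mathcal L(x,t,\lambda^*)\big]+\nabla_t\mathcal L(x^*,t^*,\lambda^*)^T(t-t^*)+\frac12\sum_i\lambda_i^*t_i\|w_i-w_i^*\|^2,
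$$

*and the three terms on the right are nonnegative.*

**Proof.** We have

$$
\frac{\|v_i(x)\|^2}{2t_i}=w_i^{*T}v_i(x)-\frac{t_i}{2}\|w_i^*\|^2+\frac{t_i}{2}\|w_i-w_i^*\|^2 .
$$

The last term and its gradient vanish at $(x^*,t^*)$, and the other terms are affine in $(x,t)$. So $\mathcal L(\cdot,\cdot,\lambda^*)$ equals its linearization at $(x^*,t^*)$ plus the sum in the statement. The saddle point conditions give $D(w^*,\lambda^*)=0$ and the sign of the middle term. □

### 2.2 The Outer Box

**Example 2.2** Minimize $x_2$ subject to $\|x\|\le1$ and $x_1\ge1$. The feasible set is one point, and no Lagrange multipliers exist. If the second constraint is relaxed by $\epsilon$, the multipliers are of order $\epsilon^{-1/2}$. Thus the range of the scales has to grow with the accuracy.

**Proposition 2.3** *If (P) is feasible, $t\in[\Gamma^{-2},2]^m$ and $\bar F(x,t)\le\bar\mu+\epsilon/2$, then $x$ is an $\epsilon$-solution.*

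**Proof.** At a minimizer of (P), the choice $t_i=\max\{\|v_i\|,\Gamma^{-2}\}\le2$ gives $\phi_i\le\Gamma^{-2}/2$. Since $m/\Gamma\le\epsilon/8$, we get $\bar\mu\le\mu^*+\epsilon/16$.

Let $\nu=\max\{0,f_1(x),\dots,f_m(x)\}$. Then $\|x\|\le1+\nu$ and $\phi_i\ge f_i\ge-(2+\nu)$. Therefore

$$
\bar F(x,t)\ge a_0^Tx+\Gamma\nu-m(2+\nu)/\Gamma\ge a_0^Tx+(\Gamma-1)\nu-\epsilon/4 .
$$

It follows that $a_0^Tx+(\Gamma-1)\nu\le\mu^*+\epsilon$, which gives the first half of (1.2). As $a_0^Tx\ge-1-\nu$ and $\mu^*\le1$, it also gives $(\Gamma-2)\nu\le3$. Since $\Gamma-2\ge 6/\epsilon$, we have $\nu\le\epsilon$. □

### 2.3 Multipliers from a Smaller Box

A good solution of $(P_{\mathcal B})$ yields a linear inequality for the unknown scales $\bar s$. Fix $(x,t)$ with $t\in\mathcal T$. For $\lambda\in\Lambda$ let $s=(t,\lambda)$ and

$$
\pi=(\nabla_t\mathcal L,\,-\nabla_\lambda\mathcal L)(x,t,\lambda),\qquad
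R(\lambda)=\|D(w,\lambda)\|^2+\max_{s'\in\mathcal B}\pi^T(s-s').
$$

The sign of $\partial\mathcal L/\partial t_i$ does not depend on $\lambda$. So the second term of $R$ is affine in $\lambda$, as well as nonnegative, and $R$ is a convex quadratic on $\Lambda$.

**Lemma 2.4** *There is an absolute integer constant $C_0$ such that the following holds with $\xi=\Gamma^{-C_0}$. Suppose that $F(x,t)\le\mu_{\mathcal B}+\xi$. Let $\lambda$ minimize $R$ on $\Lambda$, and let $s^\circ$ minimize $\pi^Ts'$ over $s'\in\mathcal B$. Then for every $\lambda'$,*

$$
\mathcal L(x,t,\lambda')-\bar\mu\ \le\ 2\Gamma^{-5}-\pi^T(s'-s^\circ),\qquad\text{where } s'=(\bar t,\lambda'). \tag{2.2}
$$

**Proof.** Each of the three terms in Lemma 2.1 is at most $\xi$. The third gives $\|w-w^*\|\le\Gamma^{O(1)}\sqrt\xi$. A bound of the same form then holds for $\|D(w,\lambda^*)\|$, and for the change in $\nabla_t\mathcal L(\cdot,\cdot,\lambda^*)$ between $(x^*,t^*)$ and $(x,t)$.

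Now evaluate the maximum in $R(\lambda^*)$. Its $\lambda$-part is the first term of Lemma 2.1. If the gradient were taken at $(x^*,t^*)$, its $t$-part would be the second term. Hence $R(\lambda)\le R(\lambda^*)\le\Gamma^{O(1)}\sqrt\xi$. For $C_0$ large enough this yields

$$
\|D(w,\lambda)\|\,\|\bar x-x\|\le\Gamma^{-5},\qquad \pi^T(s-s^\circ)\le\Gamma^{-5}.
$$

By the saddle point property and convexity,

$$
\bar\mu\ge\mathcal L(\bar x,\bar t,\lambda)\ge\mathcal L(x,t,\lambda)+\nabla_t\mathcal L(x,t,\lambda)^T(\bar t-t)-\Gamma^{-5}.
$$

Since $\mathcal L$ is affine in $\lambda$, we obtain $\mathcal L(x,t,\lambda')-\bar\mu\le\Gamma^{-5}-\pi^T(s'-s)$, and (2.2) follows. □

## 3 Narrow Boxes

Let $\kappa=64m^2$. A box is *narrow* if, in each coordinate, the upper endpoint is at most $\kappa$ times the lower one. Fix a narrow box $\mathcal B\subseteq\bar{\mathcal B}$ with lower corner $(t^-,\lambda^-)$, and put $H=\sum_i(\lambda_i^-/t_i^-)A_i$.

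For the analysis in this section we rescale. Divide $t_i$ by $t_i^-$ and $\lambda_i$ by $\lambda_i^-$. Multiply $M_i$ and $b_i$ by $(\lambda_i^-/t_i^-)^{1/2}$, and multiply $a_i$ and $d_i$ by $\lambda_i^-$, for $i\ge1$. The function $\mathcal L$ keeps its form except for the coefficient of the linear term $t_i/2$, which plays no role here. The formula for $D$ and Lemma 2.1 are unchanged. We may thus assume

$$
\mathcal B\subseteq[1,\kappa]^{2m},\qquad H=M^TM,
$$

where $M$ and $b$ are obtained by stacking the $M_i$ and the $b_i$.

We measure points by $\|Mx\|$ and gradients by $\|g\|_*=(g^TH^{-1}g)^{1/2}$, so that $\|M^Tw\|_*\le\|w\|$. We write $t\circ w$ for the vector with blocks $t_iw_i$. At the current point $(x,t)$ let

$$
\gamma=F(x,t)-\mu_{\mathcal B},\qquad\delta=\sqrt{2\gamma}.
$$

Lemma 2.1 gives

$$
\|w-w^*\|\le\delta. \tag{3.1}
$$

### 3.1 A Subspace Step

Let $N=A(y)$, where the rescaled weights satisfy $1/\kappa\le y_i\le\kappa$. Define

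$$
\mathcal X_0=\operatorname{span}\{x,\ N^{-1}a_0,\ N^{-1}a_i,\ N^{-1}M_i^Tb_i:\ 1\le i\le m\},\qquad
\mathcal X_{k+1}=\mathcal X_k+\sum_iN^{-1}A_i\mathcal X_k .
$$

A *sweep* minimizes $F$ over $\mathcal X_2\times\mathcal T$. Note that $\dim\mathcal X_2\le2(m+1)^3$. The quality of a sweep depends on the distance from $w^*$ to

$$
\mathcal W=\{\hat w:\ \hat w_i\in M_i\mathcal X_1+\mathbb Rb_i\ \text{ for all } i\}.
$$

**Lemma 3.1** *Let $\beta=\operatorname{dist}(w^*,\mathcal W)$. Then*

$$
\min_{\mathcal X_2\times\mathcal T}F-\mu_{\mathcal B}\ \le\ \min\Big\{\kappa^7\beta^2,\ \Big(1-\frac1{8\kappa^7}\Big)\gamma\Big\}.
$$

**Proof.** Let $\hat w\in\mathcal W$ be nearest to $w^*$. Let $x^*+e$ be the $N$-orthogonal projection of $x^*$ onto $\mathcal X_2$. By the definition of $\mathcal X_2$,

$$
a_i^Te=0\quad(0\le i\le m),\qquad M_ie\perp M_i\mathcal X_1+\mathbb Rb_i\quad(1\le i\le m). \tag{3.2}
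$$

Since $Nx^*=\sum_iy_iM_i^T(b_i+t_i^*w_i^*)$, we get

$$
\|Me\|^2/\kappa\le e^TNe=-e^TNx^*=-\sum_iy_it_i^*(w_i^*-\hat w_i)^TM_ie\le\kappa^2\beta\|Me\| .
$$

Thus $\|Me\|\le\kappa^3\beta$.

For $\theta\in[0,1]$ let $(x_\theta,t_\theta)=(1-\theta)(x,t)+\theta(x^*,t^*)$. Convexity gives $F(x_\theta,t_\theta)\le\mu_{\mathcal B}+(1-\theta)\gamma$. The point $x_\theta+\theta e$ lies in $\mathcal X_2$. By (3.2), $v_i(x)^TM_ie=0$ and

$$
\phi_i(x_\theta+\theta e,t_\theta)-\phi_i(x_\theta,t_\theta)
=\frac{\theta^2}{t_{\theta,i}}\Big(t_i^*(w_i^*-\hat w_i)^TM_ie+\tfrac12\|M_ie\|^2\Big).
$$

Multiplying by any $\lambda_i\in[1,\kappa]$ and summing gives at most $\theta^2(\kappa^5+\kappa^7/2)\beta^2$. Hence

$$
F(x_\theta+\theta e,t_\theta)-\mu_{\mathcal B}\le(1-\theta)\gamma+\theta^2\kappa^7\beta^2 .
$$

The first bound is the case $\theta=1$. For the second, $w\in\mathcal W$ and (3.1) give $\beta^2\le2\gamma$, and we take $\theta=1/(4\kappa^7)$. □

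### 3.2 The Degenerate Case

We now choose the weights so that $\beta$ is small. Let $P_\perp$ be the orthogonal projection onto the complement of the range of $M$. For $h=(h^t,h^\lambda)\in\mathbb R^{2m}$ define

$$
Jh=\Big(P_\perp(h^t\circ w^*),\ H^{-1/2}\sum_ih_i^\lambda(M_i^Tw_i^*+a_i)\Big).
$$

Put $s^*=(t^*,\lambda^*)$. We have $Mx^*-b=t^*\circ w^*$ and $D(w^*,\lambda^*)=0$. So for every $s'=(t',\lambda')\in\mathbb R^{2m}$,

$$
\|J(s'-s^*)\|^2=\min_{x'}\|Mx'-b-t'\circ w^*\|^2+\|D(w^*,\lambda')\|_*^2 . \tag{3.3}
$$

Let $\sigma_1\ge\dots\ge\sigma_{2m}\ge0$ be the square roots of the eigenvalues of $J^TJ$. Set $\sigma_0=\infty$ and $\sigma_{2m+1}=0$. Degeneracy shows up as small or zero values among the $\sigma_r$. We assume nothing about them, and the algorithm does not know them.

**Lemma 3.2** *Let $\lambda$ minimize $\|D(w,\lambda)\|_*$ on $\Lambda$, and take $y_i=\lambda_i/t_i$. Suppose that $\delta>0$ and $\sigma_{r+1}\le\delta<\sigma_r$. Then*

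$$
\operatorname{dist}(w^*,\mathcal W)\le\kappa^{O(1)}\eta,\qquad\text{where }\ \eta=\max\{\delta^2/\sigma_r,\ \sigma_{r+1}\}.
$$

**Proof.** By (3.1), $\|D(w,\lambda)\|_*\le\|D(w,\lambda^*)\|_*\le\kappa\delta$, and so $\|D(w^*,\lambda)\|_*\le2\kappa\delta$. Also $\|Mx-b-t\circ w^*\|\le\kappa\delta$. With $s=(t,\lambda)$, (3.3) gives $\|J(s-s^*)\|\le3\kappa\delta$.

Let $h$ be the projection of $s^*-s$ onto the span of the first $r$ right singular vectors of $J$. Put $s'=(t',\lambda')=s+h$. This point need not lie in $\mathcal B$, or even be positive. We have

$$
\|h\|\le3\kappa\delta/\sigma_r,\qquad \|J(s'-s^*)\|\le\sigma_{r+1}\|s-s^*\|\le\sqrt{2m}\,\kappa\,\sigma_{r+1}.
$$

Write $\approx$ for equality up to an error of norm $\kappa^{O(1)}\eta$. By (3.3) there is an $x'$ with $t'\circ w^*\approx Mx'-b$, and $D(w^*,\lambda')\approx0$. Since $\|h\|\,\|w-w^*\|\le3\kappa\eta$, we may replace $w^*$ by $w$ in the terms that contain $h$. This gives

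$$
t\circ w^*\approx Mx'-b-h^t\circ w, \tag{3.4}
$$

$$
\sum_i\lambda_iM_i^Tw_i^*\approx-a_0-\sum_i\lambda_i'a_i-\sum_ih_i^\lambda M_i^Tw_i . \tag{3.5}
$$

Multiply block $i$ of (3.4) by $y_iM_i^T$ and sum over $i$. The left side becomes that of (3.5). Therefore $Nx'\approx g$, where

$$
g=\sum_iy_iM_i^T(b_i+h_i^tw_i)-a_0-\sum_i\lambda_i'a_i-\sum_ih_i^\lambda M_i^Tw_i .
$$

Since $M_i^Tw_i=(A_ix-M_i^Tb_i)/t_i$, we have $N^{-1}g\in\mathcal X_1$. Since $N\succeq H/\kappa$, we have $Mx'\approx MN^{-1}g$. Substituting in (3.4) shows that $w^*\approx\hat w$, where $\hat w_i=(M_iN^{-1}g-b_i-h_i^tw_i)/t_i$. This vector lies in $\mathcal W$. □

### 3.3 Global Convergence on a Narrow Box

One *iteration* chooses $y$ as in Lemma 3.2, factors $N$, and performs $k_0$ successive sweeps with this $N$. Each sweep rebuilds the subspace at the current point and is solved to within $\xi/(2k_0)$ in value. If a sweep does not decrease $F$, the old point is kept.

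**Theorem 3.3** *Let $\mathcal B\subseteq\bar{\mathcal B}$ be narrow, and start at $x=0$, $t=t^-$. For a suitable $k_0=O(\kappa^7\log\kappa)$, we have $F(x,t)\le\mu_{\mathcal B}+\xi$ after $O(m\ell)$ iterations.*

**Proof.** Consider an iteration that starts with $\gamma>\xi$ and $\sigma_{r+1}\le\delta<\sigma_r$. By Lemmas 3.1 and 3.2, its first sweep leaves a gap of at most $\kappa^{O(1)}\eta^2+\xi/(2k_0)$. Each later sweep multiplies the gap by at most $1-1/(8\kappa^7)$ and adds at most $\xi/(2k_0)$. With $k_0$ as stated, the final gap satisfies $\gamma_+\le\eta^2/16+\xi/2$. So either $\gamma_+\le\xi$, or

$$
0<\delta_+\le\tfrac12\max\{\delta^2/\sigma_r,\ \sigma_{r+1}\}.
$$

In the second case, if $\delta_+$ is still in $[\sigma_{r+1},\sigma_r)$, then the maximum is attained by its first term. Then $r\ge1$ and $\delta_+/\sigma_r\le\frac12(\delta/\sigma_r)^2$. Hence $k$ consecutive iterations within one such interval reduce $\delta$ by a factor of at least $2^{2^k-1}$.

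The initial gap is $\Gamma^{O(1)}$ and $\xi=\Gamma^{-C_0}$. Until the target is reached, each interval therefore accounts for $O(\log\log\Gamma)=O(\ell)$ iterations. There are at most $2m+1$ intervals, and $\delta$ never increases. □

## 4 The Scale Search Algorithm

It remains to find a suitable narrow box. We search over the binary exponents of the scales. The problem is not convex in these exponents, but each trial still excludes a fixed fraction of the candidates.

### 4.1 Initialization

Let $\mathcal U_0$ be the set of integer vectors $u=(u_0,u_1,\dots,u_{2m})$ with $u_0=0$ and $(2^{u_1},\dots,2^{u_{2m}})\in\bar{\mathcal B}$. Then $|\mathcal U_0|\le(2L+2)^{2m}$. This set contains the vector $\bar u$ given by $\bar u_0=0$ and $\bar u_i=\lfloor\log_2\bar s_i\rfloor$. The algorithm maintains a set $\mathcal U$ that contains $\bar u$, starting with $\mathcal U=\mathcal U_0$.

### 4.2 Generating a Trial Box

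For $c\in\mathbb Z^{2m+1}$ and $0\le j\le2m$, define the *sector*

$$
\mathcal S_j(c)=\{u:\ u_j-c_j\ge u_i-c_i\ \text{ for all } i\}.
$$

We choose $c$ by minimizing the tropical median objective of [7],

$$
G(c)=\sum_{u\in\mathcal U}\Big[\max_i(u_i-c_i)-\frac1{2m+1}\sum_i(u_i-c_i)\Big].
$$

**Lemma 4.1** *Let $\emptyset\ne\mathcal U\subseteq\mathcal U_0$. Then $G$ has a minimizer on $\mathbb Z^{2m+1}$ with $c_0=0$. Every such minimizer lies in $\mathcal U_0$ and satisfies $|\mathcal U\cap\mathcal S_j(c)|\ge|\mathcal U|/(2m+1)$ for all $j$.*

**Proof.** The values of $G$ are nonnegative integer multiples of $1/(2m+1)$, so the minimum is attained. Adding a constant to all the $c_i$ does not change $G$, so we may take $c_0=0$.

Lowering $c_j$ by one raises $\max_i(u_i-c_i)$ by one if $u\in\mathcal S_j(c)$, and leaves it unchanged otherwise. So $G$ changes by $|\mathcal U\cap\mathcal S_j(c)|-|\mathcal U|/(2m+1)$, which must be nonnegative.

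In particular, every sector meets $\mathcal U$. A point $u\in\mathcal U\cap\mathcal S_j(c)$ gives $c_j\le u_j$, and a point $u'\in\mathcal U\cap\mathcal S_0(c)$ gives $c_j\ge u_j'$. Hence $c\in\mathcal U_0$. □

Put $K=8m$, so that $K^2=\kappa$.

**Algorithm Part 1: Trial**

1. Find $c$ as in Lemma 4.1.
2. Form the narrow box $\mathcal B=\bar{\mathcal B}\cap\prod_{i=1}^{2m}[2^{c_i}/K,\ K2^{c_i}]$.
3. Find $(x,t)$ by Theorem 3.3.
4. Find $\pi$ by Lemma 2.4.

### 4.3 Stopping and Updating

Call an endpoint of a side of $\mathcal B$ *artificial* if it differs from the corresponding endpoint for $\bar{\mathcal B}$. Let $I_+$ contain the indices $i$ with $\pi_i>0$ and an artificial lower endpoint. Let $I_-$ contain those with $\pi_i<0$ and an artificial upper endpoint. Define

$$
\omega_i=\pi_i2^{c_i}\quad(i\in I_+),\qquad\omega_i=K|\pi_i|2^{c_i}\quad(i\in I_-).
$$

Let $\omega$ be the largest $\omega_i$, or $0$ if both sets are empty. If $\omega$ is attained at some $i\in I_+$, set $j=i$. Otherwise set $j=0$.

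**Algorithm Part 2: Stop or update**

- If $\omega\le\Gamma^{-4}$, **stop**. Return $x$ if $f_i(x)\le\epsilon$ for all $i$, and otherwise declare (P) infeasible.
- If $\omega>\Gamma^{-4}$, replace $\mathcal U$ by $\mathcal U\setminus\mathcal S_j(c)$ and repeat Part 1.

**Lemma 4.2** *If $\omega\le\Gamma^{-4}$, then $\bar F(x,t)\le\bar\mu+\epsilon/2$. If $\omega>\Gamma^{-4}$, then $\bar u\notin\mathcal S_j(c)$.*

**Proof.** For $s'\in\bar{\mathcal B}$ put $z_0=1$, $z_i=s_i'/2^{c_i}$ and $z_{\max}=\max_{i\ge0}z_i$. Then $1\le z_{\max}\le\Gamma^3$.

With $s^\circ$ as in Lemma 2.4, the term $\pi_i(s_i'-s_i^\circ)$ equals $\omega_i(z_i-z_0/K)$ for $i\in I_+$, and $\omega_i(z_0-z_i/K)$ for $i\in I_-$. For every other $i$ it is nonnegative, because $s_i^\circ$ then minimizes $\pi_is_i$ over the whole outer interval. Summing, and using $2m/K=1/4$, we get

$$
\pi^T(s'-s^\circ)\ge\omega\,(z_j-z_{\max}/4). \tag{4.1}
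$$

Suppose that $\omega\le\Gamma^{-4}$. For every $\lambda'\in[\Gamma^{-1},\Gamma]^m$, (2.2) and (4.1) give

$$
\mathcal L(x,t,\lambda')-\bar\mu\le2\Gamma^{-5}+\Gamma^{-1}/4\le\epsilon/2 .
$$

This proves the first claim.

Now take $s'=\bar s$. The left side of (2.2) is then nonnegative, so $\omega(z_j-z_{\max}/4)\le2\Gamma^{-5}$. If $\bar u\in\mathcal S_j(c)$, then

$$
z_j\ge2^{\bar u_j-c_j}\ge2^{\bar u_i-c_i}\ge z_i/2\quad\text{for all } i .
$$

Hence $\omega/4\le2\Gamma^{-5}$. Since $\Gamma\ge8$, this forces $\omega\le\Gamma^{-4}$. □

### 4.4 Counting the Work

The auxiliary problems are solved with three published tools.

- **Renegar [18].** Take a first-order formula over the reals with at most $k$ variables and at most $k$ polynomials, each of degree at most $k$. Suppose that its solution set is nonempty and lies in the ball of radius $\rho$ about the origin. Then $\chi(k)(1+\log\log(3+\rho/\epsilon'))$ operations produce a list of at most $\chi(k)$ points, one of which is within $\epsilon'$ of the solution set.
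- **Barvinok [3].** In fixed dimension, the integer points of a rational polytope can be counted in polynomial time.
- **Murota [14, Chapter 10].** A submodular function on $\mathbb Z^k$ that is invariant under adding the all-ones vector is L-convex. Subject to bounds of size $O(L)$ on the differences of coordinates, it can be minimized with $(k\log L)^{O(1)}$ evaluations and operations.

**Proof of Theorem 1.1.** By Lemma 4.2, $\bar u$ is never removed. By Lemma 4.1, each update removes at least a fraction $1/(2m+1)$ of $\mathcal U$. So the algorithm stops within

$$
1+(2m+1)\ln|\mathcal U_0|=O(m^2\ell)
$$

trials. If (P) is feasible, Lemma 4.2 and Proposition 2.3 show that it returns an $\epsilon$-solution. If (P) is infeasible, either output is correct. The final test is done by squaring and needs no square roots.

Each trial factors $H$ once and, by Theorem 3.3, $O(m\ell)$ further matrices. This proves item 1.

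In a sweep, we build an orthogonal basis of $\mathcal X_2$ and restrict the data to it. We scale each basis vector to have norm in $[1,2]$, by dividing by its largest entry in absolute value and then halving repeatedly. This takes $m^{O(1)}$ solves, products and vector operations, and so does setting up the two quadratic programs for $\lambda$. This proves item 2.

For item 3 there are three kinds of auxiliary problem.

*Multipliers.* The problems for $\lambda$ in Lemmas 2.4 and 3.2 are convex quadratic programs on a box in $\mathbb R^m$. They are solved exactly with one linear system for each of the at most $3^m$ faces.

*Sweeps.* A sweep has $O(m^3)$ variables. The epigraph of $F$ is defined by $O(m)$ quadratic inequalities in these and $m$ additional variables. So the set of minimizers is described by a formula whose size depends only on $m$. By (2.1) the minimizers have norm $\Gamma^{O(1)}$, and $F$ is $\Gamma^{O(1)}$-Lipschitz near them for $t\in\mathcal T$. We apply Renegar's algorithm with $\epsilon'=\Gamma^{-O(1)}$, clip the $t$-coordinates of each listed point to $\mathcal T$, and keep the best. The cost is $\chi(m)\ell$.

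*Trial points.* We store $\mathcal U$ as the list of its $O(m^2\ell)$ removed sectors. Each sector is defined by thresholds on the differences $u_i-u_{i'}$. Splitting each difference at all its thresholds expresses $\mathcal U$ as a disjoint union of the integer points of $(m\ell)^{O(m^2)}$ polytopes, whose data have $O(\ell)$ bits.

For $c\in\mathcal U_0$, the sum $\sum_{u}\max_i(u_i-c_i)$ counts the integer pairs $(u,k)$ with $u\in\mathcal U$ and $1\le k\le\max_i(u_i-c_i)$. After a further split according to the first maximizing index, Barvinok's algorithm computes this number, and also $|\mathcal U|$. These determine $G(c)$ up to a constant independent of $c$. Each function $c\mapsto\max_i(u_i-c_i)$ is submodular, so $G$ is L-convex and Murota's algorithm applies. The cost is $\chi(m)\ell^{\chi(m)}$.

Finally, $L$, $\Gamma$ and each power $2^{c_i}$ are obtained by repeated squaring and bisection in $O(\ell)$ operations. □

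### 4.5 Several Ellipsoids and Exact Feasibility

**Corollary 4.3** *Let $q_i(x)=x^TQ_ix+g_i^Tx+\alpha_i$ for $0\le i\le m$, with $Q_i\succeq0$ and $\|Q_i\|,\|g_i\|,|\alpha_i|\le1$. Consider minimizing $q_0$ subject to $\|x\|\le1$ and $q_i\le0$ for $i\ge1$. Within the bounds of Theorem 1.1, one can find a point with constraint violations and objective excess at most $\epsilon$, or correctly declare infeasibility. Apart from diagonal matrices, only positive combinations of $I,Q_0,\dots,Q_m$ are factored.*

**Proof.** Introduce $\rho\in\mathbb R^{m+1}$ and minimize $\rho_0+g_0^Tx$ subject to

$$
\|(x,\rho)\|\le m+2,\qquad\|x\|\le1,
$$

$$
\|(2Q_i^{1/2}x,\ \rho_i-1)\|\le\rho_i+1\quad(i\ge0),\qquad\rho_i+g_i^Tx+\alpha_i\le0\quad(i\ge1).
$$

The third family says that $x^TQ_ix\le\rho_i$, so the two problems are equivalent. Violations of at most $\epsilon'\le1$ in these constraints imply $x^TQ_ix\le\rho_i+O(m\epsilon')$. Scaling by factors $O(m)$ gives (1.1), and we apply Theorem 1.1 with accuracy $\epsilon/O(m^2)$. The algorithm reads $M_i$ only through $A_i$ and $M_i^Tb_i$, so $Q_i^{1/2}$ is never formed. □

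**Remark 4.4** Wang and Kılınç-Karzan [22] study nonconvex quadratic programs for which the multipliers that make the Lagrangian convex form a polyhedron. Under their definiteness assumption, the semidefinite relaxation is a convex quadratic program with one quadratic for each generator of that polyhedron. Corollary 4.3 applies to it when the generators and a bounding ball are known. The simplest instance is (TRS), where the generators come from one smallest eigenvalue.

To decide feasibility exactly, we combine fast convergence with a separation bound, as Tiwari [20] did for sums of square roots. We use the following consequence of the degree and bit size bounds for sample points in [8, Theorem 1.2].

> If $k$ quadratic equations in $p\ge2$ unknowns, with integer coefficients of at most $\tau$ bits, have a real solution, then they have one of norm at most $2^{\tau p^{O(k)}}$.

**Proof of Theorem 1.2.** With two slack variables, $f_i(x)\le0$ becomes

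$$
\|v_i(x)\|^2+\alpha_i^2=(a_i^Tx+d_i)^2,\qquad a_i^Tx+d_i+\beta_i^2=0 .
$$

So we may add the constraint $\|x\|\le R_1$, with $\log_2R_1=\tau\bar n^{O(m)}$, without affecting feasibility.

Suppose that the enlarged system is infeasible. The coercive function $\max_if_i$ then has a positive minimum, at which $0$ is a subgradient. Writing out this subgradient and dividing by the minimum gives scalars $\lambda_i$ and vectors $p_i$ with

$$
\|p_i\|\le\lambda_i,\qquad\sum_i(M_i^Tp_i+\lambda_ia_i)=0,\qquad\sum_i(\lambda_id_i-b_i^Tp_i)=1. \tag{4.2}
$$

Add slack variables as before, and replace the linear equations by the sum of their squares. Then (4.2) becomes $O(m)$ quadratic equations in $O(\bar n)$ unknowns, with coefficients of $\tau\bar n^{O(m)}$ bits. It therefore has a solution with $\sum_i\lambda_i\le R_2$, where $\log_2R_2=\tau\bar n^{O(m)}$. For this solution $\sum_i\lambda_if_i(x)\ge1$ for all $x$. Hence $\max_if_i(x)\ge1/R_2$ everywhere.

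Now substitute $x=R_1x'$ and divide each constraint by a number at most $R_3$ to obtain (1.1), where again $\log_2R_3=\tau\bar n^{O(m)}$. Apply Theorem 1.1 with $a_0=0$ and $\epsilon=1/(2R_2R_3)$. The algorithm returns a point if and only if the system is feasible.

Here $\ell=O(m\log\bar n+\log\tau)$, and suitable $R_1,R_2,R_3$ are produced by $O(\ell)$ squarings. Forming the $A_i$ costs $O(\bar n^3)$, as does each factorization. This gives the first bound. The second follows because $(\log z)^k\le\chi(k)z$ for $z\ge2$. □

## 5 Conclusion

### 5.1 Summary

Global convergence at a doubly logarithmic rate extends from one trust region constraint to any fixed number of second-order cone constraints, at the price of squaring the double logarithm. Two facts are responsible. Once the scales are roughly known, degeneracy can interrupt quadratic convergence at most $2m$ times. The scales themselves have only $O(m\ell)$ relevant bits, and each trial reveals a fraction of order $1/m$ of one bit.

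### 5.2 Limitations

The results count exact arithmetic operations. Theorem 1.2 is not a bound on bit complexity, since intermediate numbers can be very long; see [1] for the relation between the two models. We have not analyzed rounding errors or run numerical tests, and the polynomial factors in $m$ are large. Ignoring constants, the factorization count improves on the interior-point bound once $\log(1/\epsilon)$ exceeds about $m^{5/2}\log^2m$.

Three questions remain open. We do not know whether $\ell^2$ can be reduced to $\ell$. We do not know whether the auxiliary work can be made polynomial in $m$ and $\ell$; this would have to include linear programming with $m$ constraints as a special case. Finally, our proof uses positive combinations of semidefinite matrices $A_i$ in an essential way, and it does not cover general semidefinite programs or nonconvex problems with a duality gap.
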